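\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\b}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\title{A Short Proof for Common Mechanism Regression:\\ Many Terms, Few Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
River discharge must often be estimated from many sites with only a few measurements at each. Gigi et al.\ modeled this as common mechanism regression (CMR), and stated that a spectral initialization recovers the shared parameter once the number of sites $I$ times the number of samples per site $T$ is large. We give a complete proof of their theorem in under a page. The spectral matrix is an average of $IT^2$ terms, each dependent on at most $4T$ of them, and this count produces the rate $1/(IT)$. The proof uses nothing beyond the inequalities of H\"older, Minkowski and Markov, and it yields a stronger mean squared error bound with an explicit constant. Separately, we determine exactly which distributions of the local regressors the theorem can allow.
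\end{abstract}

\section{Introduction}

Flood forecasting depends on knowing how much water a river carries, and gauges that measure this are scarce. Satellite images are plentiful, but a single site supplies few labeled ones. Since water reflects light in the same way everywhere, it is natural to pool the sites. Gigi et al.\ \cite{gigi19} do so with the common mechanism regression (CMR) model, in which one shared combination of spectral bands feeds a separate regression at each site. Following work on phase retrieval \cite{netrapalli,candes}, they initialize the shared parameter at the leading eigenvector of a matrix $\b Q$. Their main theorem guarantees the accuracy of this eigenvector. The proof is given in outline: compute $\E[\b Q]$, and show that $\b Q$ concentrates around it.

Several related guarantees have appeared since. The follow-up \cite{gigi19b} covers higher rank and correlated features, with a failure probability that is bounded in terms of the dimension and does not decay with the sample size. For vector features, Tripuraneni et al.\ \cite{tripuraneni} keep only the terms of $\b Q$ that involve a single sample, and Duchi et al.\ \cite{duchi} keep only those that involve two. Both analyses combine matrix concentration with the Davis--Kahan theorem. Cai et al.\ \cite{cai} treat estimators of the same form as $\b Q$ through truncation and a refined perturbation inequality. These works obtain a better dependence on the dimension in their own settings. We ask a different question: \emph{how little is needed to prove the original theorem?}

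The answer is one count. We expand $\b Q$ over pairs of samples and observe that two terms are independent unless they share a sample. All the remaining covariances receive the same crude bound. There is thus no need to separate the two kinds of terms, evaluate any covariance, truncate, or invoke a concentration or perturbation theorem. We also center $\b Q$ at its mean \emph{given the local regressors}. This matters because, for a fixed number of sites, $\b Q$ generally does not approach $\E[\b Q]$ however many samples each site has.

The plan of comparing $\b Q$ with a rank-one matrix plus a multiple of the identity is from \cite{gigi19}, and our individual devices are classical. Counting overlaps goes back to Hoeffding \cite{hoeffding}. The eigenvector step is the rank-one case of the curvature argument of Vu and Lei \cite{vulei}. The ratio that appears at the end was studied by McLeish and O'Brien \cite{mcleish}, and we bound it as in the analysis of self-normalized importance sampling \cite{agapiou}. Each takes a few lines and is proved here.

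\section{Common Mechanism Regression (CMR)}

At each site $i=1,\dots,I$ we observe $T$ feature matrices $\b X_{it}\in\mathbb R^{B\times P}$ with labels
\[
y_{it}=\b w^T\b X_{it}\b v_i,\qquad t=1,\dots,T .
\]
The unit vector $\b w\in\mathbb R^B$ is shared, and $\b v_i\in\mathbb R^P$ is local. The spectral initialization of \cite{gigi19} is
\[
\b Z_i=\frac1T\sum_t y_{it}\b X_{it},\qquad
\b Q=\frac1I\sum_i\b Z_i\b Z_i^T,\qquad
\b w^0=\mathrm{eigv}_1(\b Q),
\]
where $\b w^0$ is a unit leading eigenvector, with ties broken by any rule that depends only on $\b Q$. The distance is left unspecified in \cite{gigi19}. We use
\[
\dist(\b u,\b w)=\|\b u\b u^T-\b w\b w^T\|_F=\sqrt{2-2(\b u^T\b w)^2}.
\]
This is at least as large as both usual choices, the sine of the angle and $\min_\pm\|\b u\pm\b w\|$, so our bounds hold for them too.

As in \cite{gigi19}, the entries of the $\b X_{it}$ are independent standard normals, and the $\b v_i$ are i.i.d.\ and independent of the features. The distribution of $\b v_i$ is called arbitrary there. Taken literally, this makes the theorem false, as Section~\ref{sec:adm} shows. In the present section we assume that $\b v_i\ne\b 0$ almost surely and that
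\[
\kappa=\E\|\b v_i\|^4\big/\big(\E\|\b v_i\|^2\big)^2<\infty .
\]
The latter says precisely that $\b Q$ has finite variance. For example, $\kappa\le3$ for every nonzero centered Gaussian distribution. Section~\ref{sec:adm} also covers the borderline distributions with $\kappa=\infty$ for which the theorem remains true.

\begin{theorem}
Under these assumptions,
\begin{equation}\label{mse}
\E\big[\dist(\b w^0,\b w)^2\big]\le 6720\,\kappa\,\frac{B^2P^2}{IT}.
\end{equation}
In particular, let $C=13440\,\kappa$ and $\epsilon>0$. If $\sqrt{IT}\ge CP^2B^2/\epsilon^2$, then $\dist(\b w^0,\b w)\le\sqrt\epsilon$ with probability at least $1-1/\sqrt{IT}$.
\end{theorem}

The second statement is the theorem of \cite{gigi19}. It holds for all $I,T\ge1$, including $T<P$.

\begin{proof}
Put $d=\dist(\b w^0,\b w)$, $a_i=\|\b v_i\|^2$, $S=\sum_ia_i$ and $R^2=\sum_ia_i^2$. Write $\E_v$ for expectation given all the $\b v_i$, and expand
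\[
\b Q=\frac1{IT^2}\sum_{i,s,t}\b A_{ist},\qquad \b A_{ist}=y_{is}y_{it}\b X_{is}\b X_{it}^T .
\]

\emph{The mean.} In orthonormal coordinates where $\b w=\b e_1$ and $\b v_i=\sqrt{a_i}\,\b e_1$, the label $y_{it}$ is $\sqrt{a_i}$ times the top left entry of $\b X_{it}$. So $\E_v[y_{it}\b X_{it}]=\b w\b v_i^T$, which gives $\E_v\b A_{ist}=a_i\b w\b w^T$ for $s\ne t$. Since a standard normal $g$ has $\E g^4=3$, we also get $\E_v\b A_{itt}=a_i(2\b w\b w^T+P\b I)$. Hence
\[
\b M:=\E_v\b Q=\alpha\,\b w\b w^T+\beta\,\b I,\qquad \alpha\ge S/I .
\]

\emph{The count.} Given the $\b v_i$, each entry of $\b A_{ist}$ is a sum of $P$ products of four centered normals with variances $a_i,a_i,1,1$. By H\"older's inequality and $\E g^8=105$, its second moment is at most $105P^2a_i^2$. This also bounds the covariance of any two entries from site $i$. Moreover, $\b A_{ist}$ is independent of $\b A_{i's't'}$ unless $i'=i$ and $\{s',t'\}$ meets $\{s,t\}$. For each of the $T^2$ pairs $(s,t)$, at most $4T$ pairs $(s',t')$ do so. Summing the variances of the $B^2$ entries of $\b Q$,
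\begin{equation}\label{count}
\E_v\|\b Q-\b M\|_F^2\le\frac{B^2}{(IT^2)^2}\sum_i4T^3\cdot105P^2a_i^2=\frac{420B^2P^2R^2}{I^2T}.
\end{equation}

\emph{The eigenvector.} Let $\b D=\b w^0(\b w^0)^T-\b w\b w^T$, so that $\|\b D\|_F=d$. In the trace inner product, $\langle\b I,\b D\rangle=0$ and $\langle\b w\b w^T,\b D\rangle=-d^2/2$, while $\langle\b Q,\b D\rangle\ge0$ because $\b w^0$ is a leading eigenvector. Therefore $\alpha d^2/2\le\langle\b Q-\b M,\b D\rangle\le d\,\|\b Q-\b M\|_F$. With $\rho=R/S$, this and \eqref{count} give
\begin{equation}\label{cond}
d\le\frac{2I}{S}\|\b Q-\b M\|_F,\qquad \E_v[d^2]\le\frac{1680B^2P^2}{T}\,\rho^2 .
\end{equation}

\emph{The average over sites.} Since $\rho\le1$,
\[
\rho\,\E S=R+\rho\,(\E S-S)\le R+|S-\E S| .
\]
Each of the two terms on the right has second moment at most $I\,\E a_1^2$. Thus $\E\rho^2\le4I\,\E a_1^2/(\E S)^2=4\kappa/I$, and \eqref{mse} follows from \eqref{cond}.

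Finally, $d^2\le2$ always, so we may assume $\epsilon<2$. Markov's inequality and $B^2P^2\le\epsilon^2\sqrt{IT}/C$ give
\[
\Pr(d^2>\epsilon)\le\frac{6720\,\kappa B^2P^2}{\epsilon IT}\le\frac{\epsilon}{2\sqrt{IT}}\le\frac1{\sqrt{IT}} . \qedhere
\]
\end{proof}

The bound \eqref{cond} uses no assumption on the $\b v_i$ other than $S>0$. It says that for any fixed local regressors, the effective number of sites is $1/\rho^2$.

\section{Admissible local regressors}\label{sec:adm}

The proof above is complete, and nothing in it depends on this section. We now check that our reading of ``arbitrary distribution'' loses nothing, by finding all distributions for which the statement of \cite{gigi19} is true.

\begin{proposition}
Fix $P$ and the distribution of $\b v_i$. The second statement of the Theorem holds with some constant $C$ independent of $\b w,B,I,T,\epsilon$ if and only if
\[
\Pr(\b v_i=\b 0)=0\qquad\text{and}\qquad\Pr(\|\b v_i\|>x)=O(x^{-4})\quad\text{as }x\to\infty .
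\]
\end{proposition}

For example, the statement fails when the tail is $x^{-3}$, even though $\E[\b Q]$ is then finite. It also follows that $C$ must depend on the distribution. Indeed, this example is a total variation limit of bounded distributions with no atom at zero, and a constant valid for all of those would pass to the limit.

\begin{proof}
Let $p(x)=\Pr(a_1>x)$. The tail condition reads $p(x)=O(x^{-2})$.

\emph{Sufficiency.} Rescale so that $\E a_1=1$, and let $p(x)\le K/x^2$ for all $x>0$. Put $N=IT$ and assume $\epsilon<2$. We use Gaussian hypercontractivity \cite[Chapter 5]{janson}: a polynomial $f$ of degree at most four in independent standard normals satisfies $\|f\|_{L^4}\le9\|f\|_{L^2}$. Applied to the entries of $\b Q-\b M$, with Minkowski's inequality, it gives $(\E_v\|\b Q-\b M\|_F^4)^{1/2}\le81\,\E_v\|\b Q-\b M\|_F^2$. By \eqref{count}, \eqref{cond}, Markov's inequality for $d^4$ and the hypothesis on $N$,
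\[
\Pr(d^2>\epsilon)\le\E\big[\min(1,L\rho^2)^2\big],\qquad L=\frac{\eta I}{\sqrt N},\qquad\eta=\frac{2\cdot81\cdot1680}{C}.
\]
Choose $c$ with $\E\min(a_1,c)\ge3/4$. Chebyshev's inequality for $\sum_i\min(a_i,c)$ gives $\Pr(S<I/2)\le16c^2/I$. The integrand is at most $L$, so this event contributes at most $16c^2\eta/\sqrt N$.

When $S\ge I/2$, we have $\min(1,L\rho^2)\le\sum_ib_i$, where $b_i=\min(1,4La_i^2/I^2)$. With $h=4K\eta/(I\sqrt N)$, the tail bound gives $\Pr(b_i>x)\le\min(1,h/x)\le(h/x)^{5/6}$. Integrating over $[0,1]$ yields $\E b_i^2\le2h$ and $\E b_i\le6h^{5/6}$. Since $I\le N$,
\[
\E\Big(\sum_ib_i\Big)^2\le2Ih+36I^2h^{5/3}\le\frac{8K\eta+36(4K\eta)^{5/3}}{\sqrt N}.
\]
For large $C$, the two contributions total at most $1/\sqrt N$.

\emph{Necessity.} Suppose the statement holds, and take $\epsilon=1/16$. If $q=\Pr(\b v_i=\b 0)>0$, take $I=1$ and $B=2$. With probability $q$ we have $\b Q=\b 0$, and the resulting $\b w^0$ cannot be within $1/4$ of both $\b e_1$ and $\b e_2$. For one of these two choices of $\b w$, the failure probability is at least $q/2$. This exceeds $1/\sqrt T$ for large $T$, so $q=0$.

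For the tail, we may assume $p(x)>0$ for all $x$. Let $m(x)=\E\min(a_1,x)=\int_0^xp$. For large $x$, take $T=1$ and $I=\lceil(11/p(x))^{2/3}\rceil$, and let $B$ be the largest integer with $\sqrt I\ge CP^2B^2/\epsilon^2$. As $x\to\infty$, we have $Ip(x)\to0$ and $B\asymp I^{1/4}\to\infty$. So with probability at least $Ip(x)/2$, exactly one site $j$ has $a_j>x$. Condition on this event, on $j$ and on $\b v_j$, and consider two further events.
\begin{itemize}
\item Since $\E[a_1\mid a_1\le x]\le m(x)$, the mean of $I\b w^T\b Q\b w$ is at most $(P+2)(a_j+Im(x))$. With probability at least $0.9$, it follows that $I\b w^T\b Q\b w\le10(P+2)(a_j+Im(x))$.
\item We have $y_{j1}^2\ge a_j$ with probability above $0.31$, and $\|\b X_{j1}\b e_1\|^2\ge B/2$ with probability tending to one. With probability at least $0.3$, it follows that $I\lambda_{\max}(\b Q)\ge y_{j1}^2\|\b X_{j1}\b e_1\|^2\ge a_jB/2$.
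\end{itemize}
All of this happens together with probability at least $Ip(x)/10>1/\sqrt I$, so it must sometimes happen along with $d\le1/4$. In that case $\b w^T\b Q\b w\ge\lambda_{\max}(\b Q)(\b w^T\b w^0)^2\ge\lambda_{\max}(\b Q)/2$, and hence
\[
a_jB/4\le10(P+2)\big(a_j+Im(x)\big).
\]
Once $B\ge80(P+2)$, this forces $xB\le80(P+2)Im(x)$. Since $I/B\asymp p(x)^{-1/2}$, there is a constant $K'$ such that
\[
p(x)\le K'm(x)^2/x^2\qquad\text{for all large }x .
\]
It remains to see that $m$ is bounded. As $m'=p$ almost everywhere, the last display says $(-1/m)'\le K'/x^2$. If $m$ were unbounded, integrating from $x$ to $\infty$ would give $m(x)\ge x/K'$. But $m(x)/x\to0$ by dominated convergence.
\end{proof}

\section{Summary and Future Directions}

The guarantee for the CMR spectral initialization follows from counting the pairs of terms that share a sample. The count explains why $I$ and $T$ enter through their product, and it gives a mean squared error of order $\kappa B^2P^2/(IT)$. We also showed that the guarantee holds exactly when the local regressors are almost surely nonzero and have tails of order at most $x^{-4}$.

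Our results concern the initialization, and say nothing about the descent that follows it. It would be interesting to find an equally short analysis of that stage. Another question is whether an argument this elementary can replace the factor $B^2$ by the nearly linear dependence obtained in \cite{gigi19b,duchi,cai}.

\begin{thebibliography}{99}

\bibitem{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3), 2017.

\bibitem{cai}
T.~Cai, A.~Chakraborty, and S.~Kpotufe.
The geometry of multitask learning: Sharp rates for shared subspace estimation.
arXiv:2610.40713, 2026.

\bibitem{candes}
E.~J. Cand\`es, X.~Li, and M.~Soltanolkotabi.
Phase retrieval via Wirtinger flow: Theory and algorithms.
\emph{IEEE Transactions on Information Theory}, 61(4), 2015.

\bibitem{duchi}
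J.~Duchi, V.~Feldman, L.~Hu, and K.~Talwar.
Subspace recovery from heterogeneous data with non-isotropic noise.
arXiv:2210.13497, 2022.

\bibitem{gigi19}
Y.~Gigi, G.~Elidan, A.~Hassidim, Y.~Matias, Z.~Moshe, S.~Nevo, G.~Shalev, and A.~Wiesel.
Towards global remote discharge estimation: Using the few to estimate the many.
arXiv:1901.00786, 2019.

\bibitem{gigi19b}
Y.~Gigi, A.~Wiesel, S.~Nevo, G.~Elidan, A.~Hassidim, and Y.~Matias.
Spectral algorithm for low-rank multitask regression.
arXiv:1910.12204, 2019.

\bibitem{hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19(3), 1948.

\bibitem{janson}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem{mcleish}
D.~L. McLeish and G.~L. O'Brien.
The expected ratio of the sum of squares to the square of the sum.
\emph{Annals of Probability}, 10(4):1019--1028, 1982.

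\bibitem{netrapalli}
P.~Netrapalli, P.~Jain, and S.~Sanghavi.
Phase retrieval using alternating minimization.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{tripuraneni}
N.~Tripuraneni, C.~Jin, and M.~I. Jordan.
Provable meta-learning of linear representations.
arXiv:2002.11684, 2020.

\bibitem{vulei}
V.~Q. Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
\emph{Annals of Statistics}, 41(6), 2013.

\end{thebibliography}

\end{document}
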